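\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniqueness of the least squares criterion for change-point
estimation in multivariate linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change-point in a linear model is often estimated by maximizing a norm
of the cumulative sums of regression scores. We ask which norms give a
consistent estimate. For every continuous deterministic regression plan
with two or more locally linearly independent predictors, least squares is
proved to be the only consistent quadratic criterion. In particular, the
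estimate of Brodsky and Darkhovsky (2011) is inconsistent for every such
plan. The maximum point of the heteroskedasticity-robust Wald statistic is
inconsistent for polynomial trends whenever the error variance is not
constant on the search segment. For stochastic predictors, sharp condition
number bounds are found for the consistency of two constant norms. Finally,
an arbitrary continuous criterion that is consistent for all plans must be
a monotone function of the least squares matrix, provided there are more
predictors than equations. This proviso cannot be removed.
\end{abstract}

\section{Introduction}

The subject of this paper is the choice of a criterion for retrospective
change-point estimation. We first recall what is known.

For a change in the mean of $y_1,\dots,y_N$ there is much freedom. The
maximum point of
$$
\Big[\frac nN\Big(1-\frac nN\Big)\Big]^{-\gamma}
\Big(\sum_{i\le n}(y_i-\bar y_N)\Big)^2
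$$
is consistent for each $0\le\gamma\le1$ (Brodsky, Darkhovsky (1993)). The
value $\gamma=1$ gives least squares, and $\gamma=0$ gives the unweighted
CUSUM.

For regressions, the least squares and likelihood approach goes back to
Quandt (1958). Its theory, including trends and systems of equations, was
developed by Bai (1997), Perron and Zhu (2005), and Qu and Perron (2007).
The unweighted CUSUM was carried over to multivariate linear models by
Brodsky and Darkhovsky (2011), cited below as BD. They maximize
$\|Z_N(n)\|$, where $Z_N(n)$ is the cumulative sum of products of predictors
and residuals. Their Theorems 3 and 4 state consistency for general
deterministic and non-stationary stochastic plans. Wu and Zhou (2018) use
sums of this kind for testing with non-stationary predictors.

The closest work on other criteria is Baek (2020), where a weight matrix is
inserted in the least squares objective. Consistency is proved there under
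a norm inequality for the weight. This inequality is made explicit for a
change in the mean, where many weights satisfy it. On the negative side,
Li (2026) gives a plan for which the Wald scan of a single contrast peaks
at a wrong point. Hansen (2001) cautions that the maximum point of the Wald
statistic is known to be a good estimate only in its homoskedastic form.
Yang (2017) and Baranowski, Chen, and Fryzlewicz (2019) describe a different
failure, which arises when one change is fitted to a trend with several.

These papers give sufficient conditions or examples. As far as we know, the
converse question has not been asked: \emph{when one change is present, what
are all the criteria that locate it?} Our goals are the following.

1) To prove that two deterministic predictors, for instance an intercept
and a trend, remove the freedom described above. For each deterministic
plan with at least two predictors, least squares is the only consistent
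quadratic criterion. If stochastic predictors are added, some freedom
returns, but only in their coefficients.

2) To apply this to known methods. Theorem 3 of BD turns out to be false
for every plan with at least two predictors, and the robust Wald statistic
can misplace the change under arbitrarily mild heteroskedasticity.
Theorem 4 of BD needs an extra hypothesis, and we give one with a sharp
constant.

3) To describe the criteria, quadratic or not, that work for all plans.

Section 2 states the problem. Section 3 reduces it to a pair of matrix
inequalities. Section 4 contains the main results, Section 5 an exactly
solved example, and Section 6 the conclusions. The proofs are collected in
the Appendix.

\section{Problem statement and general assumptions}

\subsection{General model}

We observe $Y(n)\in\R^M$ and $X(n)\in\R^K$, $n=1,\dots,N$, where
\begin{equation}\label{model}
Y(n)=\begin{cases}aX(n)+\nu_n,& n\le[\theta N],\\
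bX(n)+\nu_n,& n>[\theta N].\end{cases}
\end{equation}
The $M\times K$ matrices $a\ne b$ and the parameter
$\theta\in[\beta,\alpha]$ are unknown. The numbers $0<\beta<\alpha<1$ are
given. We call $d=(a-b)^*$ the \emph{jump}. Here $*$ denotes transposition,
and $E$ will denote the unit matrix.

The space $\mathcal H=\R^{K\times M}$ has the scalar product
$\ip z{z'}=\tr(z^*z')$. Matrices of size $K\times K$ act on $\mathcal H$ by
left multiplication. Inequalities and monotonicity for self-adjoint
operators refer to their quadratic forms. Put
$$
A_N(n)=\frac1N\sum_{i\le n}X(i)X^*(i),\qquad I_N=A_N(N),\qquad
B_N(n)=I_N-A_N(n).
$$
The statistic of BD is
\begin{equation}\label{Z}
Z_N(n)=\frac1N\Big(\sum_{i\le n}X(i)Y^*(i)
-A_N(n)I_N^{-1}\sum_{i\le N}X(i)Y^*(i)\Big).
\end{equation}

Let $\Gamma_N=(A_N^{-1}+B_N^{-1})^{-1}$. Then $\Delta_N=\Gamma_N^{-1}Z_N$ is
the least squares estimate of the jump when the sample is cut at $n$. The
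matrix $NZ_N^*\Gamma_N^{-1}Z_N$ is the resulting decrease in the residual
sums of squares and products.

A \emph{weight} is a continuous function $W(t)$, $t\in[\beta,\alpha]$, whose
values are positive definite operators on $\mathcal H$. It may depend on
the regression plan in any way. Let $W_N(n)$ be operators, possibly random,
with $\max_n\|W_N(n)-W(n/N)\|\to0$ in probability. The estimate with weight
$W$ is $\hat\theta_N=\hat n/N$, where $\hat n$ is any maximum point of
\begin{equation}\label{crit}
\ip{Z_N(n)}{W_N(n)Z_N(n)},\qquad \beta N\le n\le\alpha N.
\end{equation}
BD take $W_N=E$. Least squares corresponds to $W_N=\Gamma_N^{-1}$.

An estimate, or its weight, is called \emph{consistent} if
$\hat\theta_N\to\theta$ in probability for all $\theta\in[\beta,\alpha]$ and
all $a\ne b$. Let $J\subset[\beta,\alpha]$ be a segment of positive length.
We say that the estimate \emph{fails on $J$} if there is a non-empty open
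set of pairs $(\theta,d)\in J\times\mathcal H$ for each of which
\begin{equation}\label{fail}
\mathbf P\{|\hat\theta_N-\theta|>\epsilon\}\to1
\quad\text{for some }\epsilon>0.
\end{equation}

\subsection{General assumptions}

A) \emph{Regularity of the plan.} There is a continuous symmetric matrix
function $V(t)$, not depending on $\theta,a,b$, such that
$\int_s^tV(u)du>0$ for all $0\le s<t\le1$. We write
$$
A(t)=\int_0^tV,\qquad B(t)=\int_t^1V,\qquad I=A+B,\qquad
\Gamma=(A^{-1}+B^{-1})^{-1}.
$$

B) \emph{Law of large numbers.} With
$\eta_N(n)=N^{-1}\sum_{i\le n}X(i)\nu_i^*$,
$$
\zeta_N=\max_{n\le N}\big(\|A_N(n)-A(n/N)\|+\|\eta_N(n)\|\big)\to0
\quad\text{in probability}.
$$

Both assumptions are in force throughout. A \emph{deterministic plan} is
$X(n)=F(n/N)$, where $F$ is continuous and its components are linearly
independent on every interval. Then $V=FF^*$. These are exactly the plans of
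Theorem 3 of BD. For independent centered errors with bounded variances,
B) follows from Kolmogorov's inequality. The same is true if the predictors
are independent $\mathcal N(0,V(n/N))$ vectors, independent of the errors.
Lagged dependent variables are not covered, since their moments depend on
the unknown parameters.

\section{Preliminary results: proper weights}

The process $Z_N([Nt])$ converges uniformly, in probability, to the function
\begin{equation}\label{m}
m(t)=\begin{cases}A(t)I^{-1}B(\theta)d,& t\le\theta,\\
B(t)I^{-1}A(\theta)d,& t\ge\theta,\end{cases}
\end{equation}
which was computed in BD. Call a weight \emph{proper on $J$} if
$$
AWA\ \text{ is non-decreasing}\quad\text{and}\quad
BWB\ \text{ is non-increasing on } J.
$$
Call it \emph{strictly proper} if, moreover, all increments of these two
functions are definite. Below, $\ker V(t)=\{d\in\mathcal H:V(t)d=0\}$.

\begin{thm}\label{t1}
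(a) A weight that is strictly proper on $[\beta,\alpha]$ is consistent.

(b) A weight that is not proper on $J$ fails on $J$. The corresponding open
set can be taken invariant under $d\mapsto\lambda d$, $\lambda\neq0$.

(c) If $W$ is proper on $J$, then it is Lipschitz on $J$, and $T=W\Gamma$
satisfies
\begin{equation}\label{ker}
T(t)\ker V(t)\subset\ker V(t),\qquad T'(t)\ker V(t)=\{0\}
\quad\text{for a.e. }t\in J.
\end{equation}
\end{thm}

The proof is given in Appendix A. Part (a) is the usual argument for maximum
points, and its hypothesis is a limiting form of Assumption 2 in Baek (2020).

The least squares weight is always strictly proper, because
\begin{equation}\label{ls}
A\Gamma^{-1}A=IB^{-1}I-I,\qquad B\Gamma^{-1}B=IA^{-1}I-I,
\end{equation}
and inversion reverses the order of positive definite matrices.

\begin{rmk}
For $W=E$ one needs $A^2(t)$ to increase. Appendix C of BD deduces this from
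the growth of $A(t)$, using similarity to a positive definite matrix. But
similarity does not preserve positivity of the quadratic form, and squaring
is not monotone on matrices (L\"owner (1934)). This gap concerns estimation
only. It does not affect the use of \eqref{Z} for detection.
\end{rmk}

\section{Main results}

\subsection{Deterministic predictors}

We allow $k\ge2$ deterministic predictors together with $q=K-k\ge0$
stochastic ones:

D) The plan has the form
$$
V=\begin{pmatrix}F\\ \mu\end{pmatrix}\begin{pmatrix}F\\ \mu\end{pmatrix}^*
+\begin{pmatrix}0&0\\0&V_2\end{pmatrix}.
$$
Here $F(t)\in\R^k$, $k\ge2$, is continuous, and its components are linearly
independent on every interval. The mean $\mu(t)\in\R^q$ and the covariance
matrix $V_2(t)>0$ are continuous.

For $z\in\mathcal H$ put $\Delta=\Gamma^{-1}(t)z$, and let $\Delta_2$ consist
of the last $q$ rows of $\Delta$. Thus $\Delta_2$ is the estimated jump in
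the coefficients of the stochastic predictors.

\begin{thm}\label{t2}
Suppose D) holds.

(a) If $W$ is proper on $J$, then for all $t\in J$ and $z\in\mathcal H$
\begin{equation}\label{form}
\ip z{W(t)z}=\tr\big(\Sigma z^*\Gamma^{-1}(t)z\big)
+\ip{\Delta_2}{\Xi(t)\Delta_2}.
\end{equation}
Here $\Sigma>0$ is a constant $M\times M$ matrix, and $\Xi(t)$ is a Lipschitz
family of self-adjoint operators on $\R^{q\times M}$.

(b) Conversely, for every $\Sigma>0$ there is $\delta>0$ such that
\eqref{form} defines a consistent weight for each Lipschitz $\Xi$ with
$\|\Xi\|,\|\Xi'\|\le\delta$ on $[\beta,\alpha]$.

(c) Every weight $w(t)W_0$, with a scalar function $w$ and a constant
operator $W_0$, fails on every segment $J\subset[\beta,\alpha]$.
\end{thm}

The proof is given in Appendix B. No differentiability of $F$ or $W$ is
assumed. For $q=0$, Theorems \ref{t1} and \ref{t2} give our main conclusion.

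\begin{cor}\label{c1}
Fix any deterministic plan with $K\ge2$. A weight is consistent if and only
if
$$
\ip z{W(t)z}=\tr\big(\Sigma z^*\Gamma^{-1}(t)z\big),
\qquad\beta\le t\le\alpha,
$$
for a constant matrix $\Sigma>0$. This is the least squares criterion for the
responses $\Sigma^{1/2}Y(n)$. For one equation it means $W=c\,\Gamma^{-1}$.
\end{cor}

\begin{rmk}
By (c), the estimate of BD is inconsistent for every plan satisfying D).
Enlarging the jump does not help. Since the bad set is open, for $K\ge M$ it
contains jumps of rank $M$, as their hypothesis requires. It also contains
jumps at which the regression function is discontinuous. By (a), a
reweighted least squares criterion $w(t)\Gamma^{-1}(t)$ is consistent under
D) only if $w$ is constant.
\end{rmk}

\begin{rmk}
Replacing $E$ by $\Gamma_N^{-1}$ repairs the method. For fixed
$\theta,d,\epsilon$, Appendix A then gives
$\mathbf P\{|\hat\theta_N-\theta|>\epsilon\}\le\mathbf P\{\zeta_N>\eta\}$
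for some $\eta>0$ and all large $N$. So the error probability decreases
exponentially whenever the convergence in B) has an exponential rate.
\end{rmk}

\subsection{The robust Wald statistic}

Let $M=1$. For a cut at $n$, let $e_{in}$ be the residuals of the two
separate least squares fits. Up to the factor $N$, the Wald statistic with
the covariance estimate of White (1980) is
\begin{equation}\label{wald}
\Delta_N^*(n)S_N^{-1}(n)\Delta_N(n),
\end{equation}
where
$$
S_N=A_N^{-1}\Big(\frac1N\sum_{i\le n}e_{in}^2X(i)X^*(i)\Big)A_N^{-1}
+B_N^{-1}\Big(\frac1N\sum_{i>n}e_{in}^2X(i)X^*(i)\Big)B_N^{-1}.
$$

\begin{thm}\label{t3}
Consider the plan $F(t)=(1,t,\dots,t^{K-1})^*$, $K\ge2$. Let the errors be
independent and centered, with bounded fourth moments and
$\mathbf E\nu_n^2=\sigma^2(n/N)$. Let $\sigma^2$ be piecewise continuous and
bounded away from zero. If $\sigma^2$ is not a.e.\ constant on
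$[\beta,\alpha]$, then the maximum point of \eqref{wald} fails on
$[\beta,\alpha]$.
\end{thm}

The proof is given in Appendix C. The bad jumps found there are small
compared with the noise, but they do not depend on $N$.

\subsection{Stochastic predictors}

Now let $V(t)>0$ on $[0,1]$. The proof of Theorem \ref{t2}(b), with
$\Delta_2=\Delta$, shows that every small Lipschitz perturbation of
$\Gamma^{-1}$ is consistent. Thus uniqueness is lost, and we ask how much
non-stationarity a constant weight can tolerate. Write
$\cond C=\lambda_{\max}(C)/\lambda_{\min}(C)$.

\begin{thm}\label{t4}
(a) The weight $W=E$ is consistent if $\cond V(t)\le3+2\sqrt2$ for all $t$.

(b) The affine invariant weight $W=I^{-1}$ is consistent if there is a matrix
$V_0>0$ such that $\cond\big(V_0^{-1/2}V(t)V_0^{-1/2}\big)\le3$ for all $t$.

(c) For each $K\ge2$ both constants are sharp. If either is increased, some
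plan obeys the new bound while the corresponding weight fails on
$[\beta,\alpha]$.
\end{thm}

The proof is given in Appendix D. It uses the classical bound on the angle
through which a positive definite matrix can turn a vector (Gustafson
(1968)). The number $3+2\sqrt2$ is the threshold for positivity of
symmetrized products of two matrices that follows from Strang (1962).

\subsection{Arbitrary criteria}

Finally, we drop the restriction to quadratic forms. Let $\Phi(t,A,B,z)$ be a
continuous function of $t\in[\beta,\alpha]$, matrices $A,B>0$, and
$z\in\mathcal H$. We estimate the change-point by maximizing
\begin{equation}\label{Phi}
\Phi\big(n/N,A_N(n),B_N(n),Z_N(n)\big).
\end{equation}
This covers every continuous function of the position of the cut, the two
Gram matrices, and the estimated jump. Call $\Phi$ \emph{universal} if the
estimate is consistent for every deterministic plan with independent
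standard Gaussian errors.

\begin{thm}\label{t5}
(a) If $K>M$ and $\Phi$ is universal, then
\begin{equation}\label{phi}
\Phi(t,A,B,z)=\phi\big(A+B,\ z^*(A^{-1}+B^{-1})z\big),
\end{equation}
where $\phi(I,G)$ is continuous and non-decreasing in the matrix $G\ge0$.

(b) Conversely, let $\phi$ be such a function, with
$\phi(I,\lambda G)<\phi(I,G)$ for $G\ne0$ and $0<\lambda<1$. Then \eqref{phi}
gives a consistent estimate under A) and B).

(c) If $K\le M$, then $\tr\big(z^*(A^{-1}+B^{-1})z\big)+\det(zz^*)$ is
universal and is not of the form \eqref{phi}.
\end{thm}

The proof is given in Appendix E. It also applies if universality is defined
by Gaussian stochastic plans with $V>0$. Note that $A_N(n)+B_N(n)$ does not
depend on $n$. Hence, for one equation and $K\ge2$, the least squares
estimate maximizes every universal criterion, for every sample.

\begin{rmk}
For a single plan, non-quadratic consistent criteria do exist, so the
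restriction to quadratic forms in Corollary \ref{c1} is needed. Let $M=1$
and take a deterministic plan with $F\in C^1$. Put $Q=z^*\Gamma^{-1}z$ and
$j=F^*\Gamma^{-1}z$. Along the two branches of \eqref{m} we have $Q'=\pm j^2$
and $|j|+|j'|\le C\sqrt Q$, by \eqref{flow} below. Hence $Q^2+\delta j^4$ has
its only maximum at $\theta$ if $\delta>0$ is small enough, independently of
$\theta$ and $d$.
\end{rmk}

\section{Example: a broken linear trend}

Take $M=1$, $F(t)=(1,t)^*$ and $d=(\theta,-1)^*$. The regression function is
then a continuous line with a kink at $\theta$. Put
$$
t_-=\frac{\theta}{1+2\theta},\qquad t_+=\frac{2-\theta}{3-2\theta}.
$$
We have $t_-<\min(\theta,1/3)$ and $t_+>\max(\theta,2/3)$.

\begin{thm}\label{t6}
Let $W=E$ and $\beta<\theta<\alpha$. The distance from $\hat\theta_N$ to the
set $\{\max(t_-,\beta),\min(t_+,\alpha)\}$ tends to zero in probability. If
$t_\pm\in[\beta,\alpha]$, then $\hat\theta_N\to t_+$ when
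$$
\frac{9+(2+t_+)^2}{(3-2\theta)^2}>\frac{9+t_-^2}{(1+2\theta)^2},
$$
and $\hat\theta_N\to t_-$ when the opposite strict inequality holds.
\end{thm}

The proof is given in Appendix F. Thus the unweighted estimate misplaces
\emph{every} kink inside the search segment. The values in Table 1 are exact
limits.

\medskip
\noindent{\bf Table 1. Limit of the unweighted estimate for a kink at
$\theta$, with $[\beta,\alpha]=[0.1,0.9]$}

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\theta$&0.2&0.3&0.4&0.5&0.6&0.7&0.8\\ \hline
$\lim\hat\theta_N$&$1/7$&$3/16$&$8/11$&$3/4$&$7/9$&$13/16$&$6/7$\\ \hline
\end{tabular}
\end{center}

The experiments of BD with a deterministic plan change only the intercept.
They do not conflict with our results, since a weight may locate some jumps
correctly and misplace others.

\section{Conclusions}

1. For each deterministic plan with at least two predictors, consistency for
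all jumps forces a quadratic criterion to be least squares. Additional
stochastic predictors permit only an extra term in the estimated jumps of
their own coefficients.

2. A statistic that is suitable for testing need not locate the change. This
applies to the unweighted CUSUM of scores and to the robust Wald statistic.

3. For non-singular stochastic plans, the unweighted and the affine invariant
CUSUM are consistent up to the sharp condition numbers $3+2\sqrt2$ and $3$.

4. All universal criteria are monotone functions of the least squares matrix
if and only if there are more predictors than equations.

\bigskip
\noindent{\Large\bf Appendix. Proofs of theorems}
\appendix

\section{Proof of Theorem \ref{t1}}

Let $n_0=[\theta N]$. Substituting \eqref{model} in \eqref{Z} gives
$$
Z_N(n)=\big(A_N(n\wedge n_0)-A_N(n)I_N^{-1}A_N(n_0)\big)d
+\eta_N(n)-A_N(n)I_N^{-1}\eta_N(N).
$$
So $\max_n\|Z_N(n)-m(n/N)\|\le C(\zeta_N+1/N)$ when $\zeta_N$ is small.
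Consequently \eqref{crit} converges uniformly, in probability, to the
continuous function $f(t)=\ip{m(t)}{W(t)m(t)}$. The distance from
$\hat\theta_N$ to the set of maximum points of $f$ therefore tends to zero
in probability. In particular, \eqref{fail} holds if $f(\theta)<\max f$.
The same is true for \eqref{Phi}, with $f(t)=\Phi(t,A(t),B(t),m(t))$.

(a) By \eqref{m}, $f$ strictly increases before $\theta$ and strictly
decreases after it.

(b) Suppose $\ip c{AWAc}$ is larger at $s$ than at $t$, where $s<t$ lie in
$J$. Choose $\theta=t$ and $d=B^{-1}(t)Ic$. Then $f(s)>f(\theta)$. If instead
$\ip c{BWBc}$ is smaller at $s$ than at $t$, choose $\theta=s$ and
$d=A^{-1}(s)Ic$. Then $f(t)>f(\theta)$. The set of pairs $(\theta,d)$ with
$f(\theta)<\max f$ is open and invariant under scaling of $d$.

(c) For $s<t$ in $J$, properness gives
$$
PW(s)P^*\le W(t)\le QW(s)Q^*,\qquad P=A^{-1}(t)A(s),\quad Q=B^{-1}(t)B(s).
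$$
Both $P$ and $Q$ equal $E+O(t-s)$, and $W$ is bounded. So $W$ is Lipschitz.
At its points of differentiability,
\begin{align*}
D_+&=A^{-1}(AWA)'A^{-1}=W'+A^{-1}VW+WVA^{-1}\ge0,\\
D_-&=-B^{-1}(BWB)'B^{-1}=-W'+B^{-1}VW+WVB^{-1}\ge0.
\end{align*}
Their sum is $\Gamma^{-1}VW+WV\Gamma^{-1}$.

Let $Vd=0$ and $z=\Gamma d$. Then $\ip z{(D_++D_-)z}=2\ip{Vd}{Wz}=0$. As both
operators are non-negative, $D_+z=D_-z=0$. Adding these equalities gives
$VWz=0$, that is, $VTd=0$.

The equality $D_+z=0$ now reads $W'z+WVA^{-1}z=0$. From $\Gamma=A-AI^{-1}A$
and $Vd=0$ we get $\Gamma'd=-VI^{-1}Ad=VA^{-1}z$. Hence
$T'd=W'z+W\Gamma'd=0$. \qed

\section{Proof of Theorem \ref{t2}}

Let $\mathcal U\subset\mathcal H$ consist of the matrices whose last $q$ rows
vanish. We identify it with $\R^{k\times M}$. Under D),
$$
\ker V(t)=\{d\in\mathcal U:F^*(t)d=0\}.
$$

\begin{lem}\label{lem}
Suppose D) holds. Let $T(t)$, $t\in J$, be a Lipschitz family of operators on
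$\mathcal H$ satisfying \eqref{ker}. Suppose $G(t)T(t)$ is self-adjoint for
some continuous $K\times K$ matrix function $G>0$. Then there is a constant
symmetric matrix $\Sigma$ such that $T(t)d=d\Sigma$ for all $t\in J$ and
$d\in\mathcal U$.
\end{lem}

\begin{proof}
The set $J_0=\{t\in J:F(t)\ne0\}$ is open and dense in $J$. The subspace
$\ker V(t)$ is continuous on $J_0$, so the inclusion in \eqref{ker} holds at
every point of $J_0$. Below, $\xi,\eta\in\R^M$.

\emph{Step 1: $T$ preserves $\mathcal U$.} Fix $\xi$ and
$e\in\mathcal U^\perp$. Define a Lipschitz function $\rho(t)\in\R^k$ by
$\rho^*(t)x=\ip e{T(t)(x\xi^*)}$, $x\in\R^k$. By \eqref{ker}, both $\rho$
and, almost everywhere, $\rho'$ are multiples of $F$ on $J_0$.

If $\rho\ne0$ on an interval in $J_0$, then $(\rho/|\rho|)'=0$ a.e.\ there.
So $F$ stays on one line in that interval, which contradicts D). Hence
$\rho\equiv0$.

\emph{Step 2: definition and regularity of $\Sigma(t)$.} Let $L(t)$ be the
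adjoint of the restriction of $T(t)$ to $\mathcal U$. Let $g(t)$ be the
inverse of the upper left $k\times k$ block of $G(t)$. Then $gL$ is
self-adjoint. The orthogonal complement of $\ker V$ in $\mathcal U$ is
$\{F\xi^*:\xi\in\R^M\}$. So on $J_0$, \eqref{ker} becomes
\begin{equation}\label{L}
L(F\xi^*)=F\xi^*\Sigma(t),\qquad
\ran L'\subset\{F\xi^*:\xi\in\R^M\}\ \text{ a.e.},
\end{equation}
with a uniquely determined matrix $\Sigma(t)$. This matrix is symmetric,
because $\ip{F\eta^*}{gL(F\xi^*)}=(F^*gF)\,\xi^*\Sigma\eta$.

Self-adjointness of $g(s)L(s)$ gives, for $s,t\in J_0$,
\begin{multline*}
\ip{F(s)\eta^*}{g(s)\big(L(t)-L(s)\big)(F(t)\xi^*)}\\
=\big(F^*(s)g(s)F(t)\big)\ \xi^*\big(\Sigma(t)-\Sigma(s)\big)\eta .
\end{multline*}
The scalar factor is bounded away from zero when $s$ and $t$ are near a given
point of $J_0$. Thus $\Sigma$ is locally Lipschitz on $J_0$.

\emph{Step 3: $Lz=z\Sigma(t)$ for all $z\in\mathcal U$.} Put
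$D(t)z=L(t)z-z\Sigma(t)$. The operator $D$ is self-adjoint for the scalar
product $\ip\cdot{g\,\cdot}$. Therefore $\ker D\cap\ran D=\{0\}$. Consider
the subspace
$$
\mathcal L(t)=\{x\in\R^k:\ D(t)(x\xi^*)=0\ \text{ for all }\xi\}.
$$
It contains $F(t)$, and it is the kernel of a locally Lipschitz matrix
function. Rank is lower semicontinuous. So every interval in $J$ contains an
interval $J_1\subset J_0$ on which $\mathcal L(t)$ has constant dimension and
a Lipschitz basis.

Let $x(t)$ be an element of this basis. Differentiating $D(x\xi^*)=0$ gives
$$
D(x'\xi^*)=-L'(x\xi^*)+x\xi^*\Sigma'\quad\text{a.e.\ on }J_1 .
$$
Both terms on the right lie in $\ker D$, by \eqref{L} and because
$F,x\in\mathcal L$. The left side lies in $\ran D$. Hence both sides vanish,
and $x'\in\mathcal L$ a.e.

It follows that the orthogonal projection on $\mathcal L(t)$ has zero
derivative a.e., so $\mathcal L(t)$ is constant on $J_1$. It contains all
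the vectors $F(t)$, $t\in J_1$, and these span $\R^k$. Thus $D=0$ on $J_1$.

\emph{Step 4: $\Sigma$ is constant.} The union of the intervals $J_1$ is
dense. By continuity, $T(t)d=d\Sigma(t)$ for all $t\in J$ and
$d\in\mathcal U$, with $\Sigma$ symmetric and Lipschitz on $J$. Since
$k\ge2$, there is $x\ne0$ orthogonal to $F(t)$. By \eqref{ker},
$x\xi^*\Sigma'(t)=0$ for all $\xi$ and a.e.\ $t$. Hence $\Sigma'=0$ a.e.
\end{proof}

(a) By Theorem \ref{t1}(c), the lemma applies to $T=W\Gamma$ with $G=\Gamma$.
So the self-adjoint operator
$\Delta\mapsto\Gamma W\Gamma\Delta-\Gamma\Delta\Sigma$ vanishes on
$\mathcal U$, and its quadratic form depends only on $\Delta_2$. This is
\eqref{form}. Taking $\Delta=x\xi^*\in\mathcal U$ shows that $\Sigma>0$.

(b) Let $z(t)=A(t)c$ or $z(t)=B(t)c$, where $c\ne0$. Then $\Delta=B^{-1}Ic$
or $\Delta=A^{-1}Ic$, respectively. In these two cases, by \eqref{ls},
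\begin{equation}\label{flow}
\Delta'=B^{-1}V\Delta\ \text{ or }\ -A^{-1}V\Delta,\qquad
(z^*\Gamma^{-1}z)'=\pm\Delta^*V\Delta .
\end{equation}
Put $v=\ip\Delta{V\Delta}$. Since $V_2>0$ and $V^2\le\|V\|V$, we have
$\|\Delta_2\|^2+\|\Delta'\|^2\le Cv$, with $C$ depending only on the plan and
on $\beta,\alpha$.

The derivative of the second term in \eqref{form} is therefore at most
$2\delta Cv$ in absolute value. The derivative of the first term has the
required sign and absolute value at least $\lambda_{\min}(\Sigma)v$. The
integral of $v$ over any interval is positive, because $\Gamma^{-1}$ is
strictly proper. So for small $\delta$ the form \eqref{form} is positive
definite and strictly proper.

(c) By Theorem \ref{t1}(b), it suffices to show that $W=wW_0$ is not proper
on $J$. Suppose it is. Then $w$ is Lipschitz. For a.e.\ $t$ and
$0\ne d\in\ker V(t)$,
$$
0\le\ip d{(AWA)'d}=w'\ip{Ad}{W_0Ad},\qquad
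0\ge\ip d{(BWB)'d}=w'\ip{Bd}{W_0Bd}.
$$
Thus $w$ is constant, and so $VW_0A+AW_0V\ge0$. The quadratic form of this
operator vanishes on $\ker V$. Hence $VW_0Ad=0$ for $d\in\ker V$.

Since $(W_0A)'=W_0V$, the operator $T=W_0A$ satisfies \eqref{ker}. The lemma,
with $G=A$, shows that $W_0A(t)d$ is constant on $J$ for $d\in\mathcal U$.
This contradicts A). \qed

\section{Proof of Theorem \ref{t3}}

Put
$$
S=A^{-1}\Big(\int_0^t\sigma^2V\Big)A^{-1}
+B^{-1}\Big(\int_t^1\sigma^2V\Big)B^{-1},\qquad
W=\Gamma^{-1}S^{-1}\Gamma^{-1}.
$$

\emph{Step 1: $W$ is not proper on $[\beta,\alpha]$.} Suppose it is. Theorem
\ref{t2}(a) gives $S=c(A^{-1}+B^{-1})$ for a constant $c$. With
$h=\sigma^2-c$, we can then define on $[\beta,\alpha]$
$$
H=A^{-1}\Big(\int_0^thV\Big)A^{-1}=-B^{-1}\Big(\int_t^1hV\Big)B^{-1}.
$$
Writing $R=A-B$, we obtain
\begin{equation}\label{H}
(AHA)'=(BHB)'=hFF^*\ \text{ a.e.},\qquad IHR+RHI=2\int_0^1hV .
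\end{equation}

The matrices $A,B,R$ are polynomials in $t$, and we extend them to all complex
$t$. The linear map $H\mapsto IHR+RHI$ is definite whenever $R$ is real and
definite. This holds at $t=0$ and for all real $t\ge1$. Moreover,
$\lambda_{\min}(R(t))\to\infty$ as $t\to+\infty$.

By the last equation in \eqref{H}, $H$ therefore extends to a rational matrix
function. It has no pole at $0$ or $1$ and tends to zero as $t\to+\infty$.
Also, $h$ agrees a.e.\ on $[\beta,\alpha]$ with the rational function
$(AHA)'_{11}$. With this replacement, \eqref{H} is an identity of rational
functions, in which $*$ still means transposition without conjugation.

Suppose $H$ has a pole of order $r\ge1$ at $t_0\in\mathbb C\setminus\{0,1\}$.
The matrices $A(t_0)$ and $B(t_0)$ are invertible, since their determinants
are non-zero multiples of $t_0^{K^2}$ and $(1-t_0)^{K^2}$. Let $H_0\ne0$ be
the coefficient of $(t-t_0)^{-r-1}$ in $H'$. By \eqref{H},
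$AH_0A=BH_0B=h_0FF^*$ at $t_0$, for some $h_0\ne0$. Therefore
\begin{equation}\label{pm}
A^{-1}(t_0)F(t_0)=\pm B^{-1}(t_0)F(t_0).
\end{equation}

In terms of the Legendre polynomials $P_j$, put
$$
p(x)=F^*(x)I^{-1}F(0)=\sum_{j<K}(2j+1)P_j(1-2x).
$$
Then $p(0)=K^2$ and $p'(0)=-\sum_{j<K}(2j+1)j(j+1)\ne0$. The polynomial $p$
reproduces the value at $0$ of polynomials of degree less than $K$ in
$L^2[0,1]$. Affine changes of variable give the rational identities
$$
F^*(s)A^{-1}(t)F(t)=\frac1t\,p\Big(\frac{t-s}t\Big),\qquad
F^*(s)B^{-1}(t)F(t)=\frac1{1-t}\,p\Big(\frac{s-t}{1-t}\Big).
$$
Multiply \eqref{pm} by $F^*(s)$. The values at $s=t_0$ give
$1/t_0=\pm1/(1-t_0)$. So the sign is plus and $t_0=1/2$. The derivatives at
$s=t_0$ then give $-p'(0)=p'(0)$, which is impossible.

Thus $H$ is a polynomial tending to zero, so $H=0$. Then $h=0$ a.e.\ on
$[\beta,\alpha]$, contrary to the hypothesis.

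\emph{Step 2: the estimated covariance.} Let $f=\ip m{Wm}$. By Step 1 and
Appendix A, there are $\gamma>0$ and a bounded non-empty open set
$\mathcal O$ of pairs $(\theta,d)$ on which $\max f-f(\theta)>\gamma$. Take
the jump $\lambda d$, with $(\theta,d)\in\mathcal O$ and $0<\lambda\le1$.

The fitted coefficients on both sides of any cut differ from $b$ by at most
$C\lambda+o_P(1)$. Hence $\max_{i,n}|e_{in}-\nu_i|\le C\lambda+o_P(1)$. By
Kolmogorov's inequality, $N^{-1}\sum_{i\le[Nt]}\nu_i^2X(i)X^*(i)$ converges
uniformly in probability to $\int_0^t\sigma^2V$. The Cauchy--Schwarz
inequality now gives
$$
\max_n\|S_N(n)-S(n/N)\|\le C\lambda+o_P(1).
$$

For small $\lambda$, the statistic \eqref{wald} divided by $\lambda^2$ is
therefore uniformly within $C\lambda+o_P(1)$ of $f(n/N)$. The constants are
uniform on $\mathcal O$. If $4C\lambda<\gamma$, the maximum point avoids a
fixed neighborhood of $\theta$ with probability tending to one. The pairs
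$(\theta,\lambda d)$ obtained in this way form an open set. \qed

\section{Proof of Theorem \ref{t4}}

Put $\omega(\kappa)=\arcsin\frac{\kappa-1}{\kappa+1}$. If
$E\le C\le\kappa E$, then
$$
\Big|Cx-\frac{\kappa+1}2x\Big|\le\frac{\kappa-1}2|x|.
$$
So a matrix with $\cond C\le\kappa$ turns any vector by at most
$\omega(\kappa)$. Conversely, every ray within this angle of $x$ meets the
boundary of the displayed ball. It is reached by
$C=\frac{\kappa+1}2E+\frac{\kappa-1}2O$ with a suitable symmetric orthogonal
matrix $O$. The positive definite matrices with $\cond C\le\kappa$ form a
convex cone $\mathcal C_\kappa$, which is closed under inversion.

For a constant matrix $W>0$ and $x\ne0$,
\begin{align*}
(x^*AWAx)'&=2\int_0^t(V(s)x)^*WV(t)x\,ds,\\
(x^*BWBx)'&=-2\int_t^1(V(s)x)^*WV(t)x\,ds.
\end{align*}
The integrand is positive near $s=t$. So $W$ is strictly proper if the angle
between $V(s)x$ and $WV(t)x$ never exceeds $\pi/2$.

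(a) This angle is at most $2\omega(3+2\sqrt2)=\pi/2$.

(b) Strict properness of $I^{-1}$ is invariant under linear changes of the
predictors, so we may take $V_0=E$. Then $I^{-1}\in\mathcal C_3$, and the
angle is at most $3\omega(3)=\pi/2$.

(c) Put $x_\varphi=(\cos\varphi,\sin\varphi,0,\dots,0)^*$ and
$\omega=\omega(\kappa)<\pi/2$. Choose $C_1,C_2,C_3\in\mathcal C_\kappa$ so that
$C_1x_0$, $C_2x_0$, $C_3^{-1}x_\omega$ are positive multiples of
$x_{-\omega}$, $x_\omega$, $x_{2\omega}$, respectively. Then
$$
x_0^*C_1C_2x_0<0\ \text{ if }\kappa>3+2\sqrt2,\qquad
x_0^*C_1C_3^{-1}C_2x_0<0\ \text{ if }\kappa>3.
$$

Fix $t_0\in(\beta,\alpha)$ and a small $\epsilon>0$. Take
$V=\epsilon C_1/t_0$ before $t_0$ and $V=C_3/(1-t_0)$ after $t_0$. In a
sufficiently short neighborhood of $t_0$, interpolate linearly so that $V$ is
continuous and $V(t_0)=C_2$. The values of $V$ stay in $\mathcal C_\kappa$,
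while $A(t_0)/\epsilon$ and $I$ are as close as we wish to $C_1$ and $C_3$.

Hence $x_0^*A(t_0)WV(t_0)x_0<0$, for $W=E$ in the first case and for
$W=I^{-1}$ in the second. The weight is not proper, and Theorem \ref{t1}(b)
applies. \qed

\section{Proof of Theorem \ref{t5}}

(a) Fix $I>0$ and omit the argument $B=I-A$ of $\Phi$.

\emph{Step 1: two inequalities.} Let $\beta\le s<t\le\alpha$ and
$0<A_1<A_2<I$. We construct a deterministic plan with $A(s)=A_1$, $A(t)=A_2$
and $A(1)=I$. On each of the three intervals $[u,v]$ into which $s,t$ divide
$[0,1]$, with required increment $C>0$, take
$$
F(\tau)=\sqrt{\frac2{v-u}}\;C^{1/2}
\Big(\sin\frac{\pi j(\tau-u)}{v-u}\Big)_{j=1}^K .
$$
For a stochastic plan, take instead
$V=\epsilon E+\rho(\tau)(C-\epsilon(v-u)E)$. Here $\epsilon$ is small and
$\rho$ is a continuous probability density on $[u,v]$ vanishing at its ends.

By Appendix A, consistency at $\theta=t$ and at $\theta=s$ implies, for all
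$c\ne0$,
\begin{equation}\label{two}
\Phi(s,A_1,A_1c)\le\Phi(t,A_2,A_2c),\qquad
\Phi(t,A_2,B_2c)\le\Phi(s,A_1,B_1c),
\end{equation}
where $B_i=I-A_i$. By continuity, \eqref{two} extends to $A_1\le A_2$ and to
$c=0$. Taking $A_1=A_2$ shows that $\Phi$ does not depend on $t$, which we now
omit.

\emph{Step 2: adding and removing one observation.} Let $x\in\R^K$ be
non-zero and $0\le\epsilon<1/(x^*B^{-1}x)$. Apply the inequalities \eqref{two}
in succession, with $A_1=A$ and $A_2=A+\epsilon xx^*$:
$$
\Phi(A,z)\le\Phi(A_2,A_2A^{-1}z)\le\Phi(A,BB_2^{-1}A_2A^{-1}z).
$$
The number $\eta=\epsilon/(1-\epsilon x^*B^{-1}x)$ ranges over $[0,\infty)$,
and
$$
BB_2^{-1}A_2A^{-1}=(E+\eta xx^*B^{-1})(E+\epsilon xx^*A^{-1})
=E+\eta xx^*\Gamma^{-1}.
$$

Put $\Psi(y)=\Phi(A,\Gamma^{1/2}y)$ and $x=\Gamma^{1/2}e$, $|e|=1$. We have
shown that $\Psi(y)\le\Psi((E+\eta ee^*)y)$. Inverting this matrix and using
continuity at $\lambda=1$, we get
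\begin{equation}\label{contr}
\Psi\big((E-\lambda ee^*)y\big)\le\Psi(y),\qquad|e|=1,\quad0\le\lambda\le1 .
\end{equation}

\emph{Step 3: orthogonal invariance.} We approximate a rotation by a product
of projections, a device from von Neumann (1932). Since $K>M$, there is a unit
vector $u$ with $u^*y=0$. Let $v\perp u$ be a unit vector, and let $O_\omega$
be the rotation by the angle $\omega$ in the plane of $u$ and $v$.

Apply \eqref{contr} with $\lambda=1$ and $e=O_{j\omega/n}u$, successively for
$j=1,\dots,n$. This transforms $y$ into
$$
(E-vv^*)y+\cos^n(\omega/n)\,(O_\omega v)v^*y,
$$
which tends to $O_\omega y$ as $n\to\infty$. Hence
$\Psi(O_\omega y)\le\Psi(y)$.

Any unit vector $e$ lies in such a plane, and
$$
(E-2ee^*)y=(E-2ee^*)(E-2uu^*)y=O_\omega y
$$
for some $\omega$. So no reflection increases $\Psi$ at any point.
Reflections are involutions and generate the orthogonal group. Thus $\Psi(y)$
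depends only on $y^*y$. In other words,
$\Phi(A,z)=\psi(A,z^*\Gamma^{-1}z)$ for a continuous function $\psi$.

Applying \eqref{contr} along an eigenbasis gives $\Psi(Cy)\le\Psi(y)$ for
$0\le C\le E$. If $G_2=y^*y>0$, every $G_1$ with $0\le G_1\le G_2$ equals
$y^*C^2y$ for such a matrix $C$. By continuity, $\psi(A,\cdot)$ is
non-decreasing on all non-negative matrices.

\emph{Step 4: independence of $A$.} Let $A_2=A_1+xx^*<I$. By \eqref{ls}, the
values of $A\Gamma^{-1}A$ at $A_1$ and $A_2$ differ by a matrix of rank one.
Its kernel has dimension $K-1\ge M$. So for any $G\ge0$ there is $c$, with
columns in this kernel, such that $c^*A\Gamma^{-1}Ac=G$ at both points. The
first inequality in \eqref{two} gives $\psi(A_1,G)\le\psi(A_2,G)$.

The same argument with $B\Gamma^{-1}B$ and the second inequality gives the
reverse. Any two matrices strictly between $0$ and $I$ can be reached from a
small multiple of $E$ by finitely many such increments. Therefore $\psi$
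depends only on $I$ and $G$.

(b) Put $G(t)=m^*(t)\Gamma^{-1}(t)m(t)$. By \eqref{m} and \eqref{ls}, for each
$t\ne\theta$ there is $\lambda\in(0,1)$ with $G(t)\le\lambda G(\theta)$. Also
$G(\theta)\ne0$. So $\phi(I,G(t))$ has its only maximum at $\theta$.

(c) On the two branches of \eqref{m}, $\det(mm^*)$ is a non-negative multiple
of $(\det A)^2$ and of $(\det B)^2$, respectively. It is therefore maximal at
$\theta$, where the trace term has its only maximum. So the criterion is
universal.

For $z=\Gamma^{1/2}y$ with $y$ of rank $K$, we have
$\det(zz^*)=\det\Gamma\,\det(yy^*)$. This varies with $A$ when $I$ and $y$ are
fixed, so \eqref{phi} does not hold. \qed

\section{Proof of Theorem \ref{t6}}

Here $m(t)=(m_1,m_2)^*=\int_0^t(1,s)^*r(s)ds$, where $r$ is the residual of the
best linear approximation to $(\theta-s)_+$ in $L^2[0,1]$. The normal equations
give
$$
r(s)=\begin{cases}(1-\theta)^2(1+2\theta)(t_--s),& s\le\theta,\\
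\theta^2(3-2\theta)(s-t_+),& s\ge\theta.\end{cases}
$$
Thus $r<0$ on $(t_-,t_+)$ and $r>0$ outside $[t_-,t_+]$. Since $m(0)=m(1)=0$,
both coordinates of $m$ are positive on $(0,t_-]$ and negative on $[t_+,1)$.

Integration by parts gives $m_2=tm_1-\int_0^tm_1$. In particular,
$\int_0^1m_1=0$. As $m_1$ changes sign once, $\int_0^tm_1>0$ for $0<t<1$.

For $f=|m|^2$ we have $f'=2r\ell$, where $\ell=m_1+tm_2$. At a zero of $\ell$
in $(t_-,t_+)$,
$$
(1+t^2)m_2=-\int_0^tm_1<0,\qquad\text{so}\qquad\ell'=(1+t^2)r+m_2<0 .
$$
Hence $\ell$ has exactly one zero in $(0,1)$. It follows that $f$ has four
intervals of strict monotonicity, with local maxima at $t_-$ and $t_+$ only.
Finally,
$$
m(t_-)=\frac{\theta^2(1-\theta)^2}{6(1+2\theta)}\binom3{t_-},\qquad
m(t_+)=-\frac{\theta^2(1-\theta)^2}{6(3-2\theta)}\binom3{2+t_+}.
$$
The theorem now follows from the first paragraph of Appendix A. \qed

\end{document}
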